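\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\ic}{\mathbin{\square}}

\title{Joint Communication and Channel Discrimination\\ over General Alphabets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A transmitter uses one codeword both to send a message and to let a sensor, which knows the codeword, decide among finitely many memoryless channels. For finite alphabets, the optimal trade-off between the rate and the discrimination error exponents is described by a single input distribution. We characterize this trade-off for non-adaptive block codes under an average cost constraint, with arbitrary alphabets and no support or moment conditions on the channels. The finite-alphabet formula remains correct when the cost function is bounded. In general it fails, already for a power-limited Gaussian channel with a one-bit sensor, because it misses \emph{bursts}: single channel uses whose cost is of the order of the block length. The exact region is given by an input distribution together with finitely many bursts, each described by limits of one-letter quantities. Bursts can at most double the exponents, and this factor is attained. Under further conditions on the channels, we show that one burst suffices and that a strong converse holds for the maximal decoding error.
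\end{abstract}

\section{Introduction}
Three terminals take part in the problem studied here. A transmitter maps a message to a codeword $x^n$. A receiver observes this codeword through a memoryless channel $W_\theta$ and must recover the message. A sensor knows the message, observes the codeword through a memoryless channel $P_\theta$, and must identify $\theta$. The parameter $\theta$ belongs to a finite set and stays constant during the block.

This is the fixed-state model of joint communication and sensing. Wu and Joudeh \cite[Theorem 1]{WJ} solved it for finite alphabets, a binary parameter, sensing channels with positive transition probabilities, and a communication channel $W$ that does not depend on $\theta$. In their result, a rate $R$ and positive error exponents $E_0,E_1$ are achievable if and only if
\begin{equation}\label{eq:WJ}
R\le I(P_X,W),\qquad E_0\le D(P_s\|P_0|P_X),\qquad E_1\le D(P_s\|P_1|P_X)
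\end{equation}
for some $P_X$ that meets the cost constraint and some $s\in[0,1]$, where $P_s\propto P_0^{1-s}P_1^s$. They left general alphabets open, and identified the type counting in their rate converse as the obstacle.

We treat general alphabets in this paper. It turns out that the sensing side is also an obstacle, and that it changes the answer. Under an average power constraint, a codeword may put a fixed fraction of its energy into one symbol. The log-likelihood ratio of that symbol need not concentrate, and the exponents can then exceed those in \eqref{eq:WJ}.

\subsection{Related work}
The fixed-state problem goes back to Joudeh and Willems \cite{JW}, who solved binary and Gaussian instances. Vector Gaussian channels were treated in \cite{Joudeh}. Chang, Wang, Erdo\u{g}an and Bloch \cite{Chang} found the non-adaptive region for finite alphabets, any finite parameter set and one common exponent, with a communication channel that depends on the parameter. Seo and Lim \cite{SL} give the region with two separate exponents for a binary parameter, and work out a Gaussian example. Strong converses for discrete channels are due to Ahmadipour, Wigger and Shamai \cite{AWS}, and a quantum version with a finite signal set appears in \cite{KM}. In the exact regions of these works, the exponents are determined by an input distribution alone.

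Channel discrimination without a message is classical \cite{SGB,Hayashi}. Rare and costly symbols are familiar from capacity per unit cost \cite{Verdu}, and Koch and Lapidoth \cite{KL} use them, with asymmetric quantizers, to recover the loss caused by one-bit quantization. There, such symbols can be absorbed into the input distribution, which is not possible here. The idea that a few summands can govern a large deviation is also well known for heavy tails \cite{DDS}.

\subsection{Contribution and comparison}
Theorem \ref{thm:main} gives the rate-exponent region of non-adaptive block codes for arbitrary memoryless channels, an arbitrary non-negative cost function, and a finite parameter set with one exponent for each parameter value. It contains \eqref{eq:WJ} and the non-adaptive region of \cite{Chang} as special cases. The formula involves only single uses of the channels. In full generality, however, it takes limits over input letters and allows any finite number of bursts, so it is not a finite-dimensional optimization.

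Section \ref{sec:special} gives four further results.
\begin{itemize}
\item The finite-alphabet formula holds for all channels if the cost function is bounded, and more generally under a variance condition (Theorem \ref{thm:none}).
\item For all channels, that formula underestimates the exponents by a factor of at most two, and two is attained (Theorem \ref{thm:two}).
\item One burst suffices if capacity grows sublinearly in the cost, and the sensing channels have a single limiting shape that is available at all large costs (Theorem \ref{thm:one}). For the one-bit Gaussian sensor, this gives the best common exponent in closed form on an interval of rates, where it is strictly larger than \eqref{eq:WJ} allows.
\item Under a second-moment condition on the communication channels, the region is the same for every maximal decoding error below one (Theorem \ref{thm:strong}).
\end{itemize}

The concluding remarks of \cite{WJ} suggest that the discrimination converse carries over to general alphabets. The underlying inequality of Shannon, Gallager and Berlekamp \cite{SGB} does carry over, but its correction term can be of order $n$. We therefore apply a bound of that kind only after removing the costliest letters of a codeword, and we treat those letters exactly.

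The reduction to a large subcode of similar codewords comes from \cite{WJ}; we replace types by a compactness argument. Rates are handled by threshold decoding \cite{Shannon,BBT} and information spectrum arguments \cite{VH}. The strong converse uses the Chebyshev argument of Wolfowitz \cite{Wolfowitz}.

\subsection{Notation}
Logarithms are natural and $t^+=\max\{t,0\}$. We write $\mathcal P(\cX)$ for the \emph{finitely supported} distributions on $\cX$. For $V\in\mathcal P(\cX)$ and a channel $W$, the output law is $VW$. The information density is $\imath(x;y)=\log\frac{dW(\cdot|x)}{d(VW)}(y)$, in a version with $\sum_xV(x)e^{\imath(x;y)}=1$ for all $y$. Evaluated at a random input-output pair it is denoted by $\imath(V,W)$, and its mean is $I(V,W)<\infty$.

For probability measures $F\ll G$ and any real $u$,
\begin{equation}\label{eq:tail}
F\Big[\log\frac{dF}{dG}\le u\Big]\le e^u .
\end{equation}
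So under $F$, the negative part of $\log\frac{dF}{dG}$ has mean at most $1$ and second moment at most $2$. In particular,
\begin{equation}\label{eq:Ilow}
I(V,W)\ge u\,\Prb[\imath(V,W)\ge u]-1,\qquad u\ge0 .
\end{equation}
If $X^m$ is a finitely supported input to a memoryless channel $W$, and $\bar P$ is the average of its marginals, then subadditivity and concavity of mutual information give
\begin{equation}\label{eq:single}
I(X^m;Y^m)\le mI(\bar P,W).
\end{equation}

\section{Problem Setting}
The input alphabet $\cX$ is any set, and the output alphabets $\mathcal Y$ and $\mathcal Z$ are measurable spaces. The parameter set $\Theta=\{0,1,\dots,|\Theta|-1\}$ is finite, with $|\Theta|\ge2$. For each $\theta$ and $x$, let $W_\theta(\cdot|x)$ and $P_\theta(\cdot|x)$ be probability measures on $\mathcal Y$ and $\mathcal Z$. Both channels act memorylessly. Each codeword must obey
\[
\frac1n\sum_{i=1}^nb(x_i)\le B,
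\]
where $b:\cX\to[0,\infty)$. We assume $B>\inf_xb(x)$ and fix a letter $x_0$ with $b(x_0)<B$.\footnote{If $B=\min_xb(x)$, keep only the cheapest letters and set $b\equiv0$ and $B=1$.}

\subsection{Codes and error probabilities}
An $(n,M_n)$-code has codewords $x^n(1),\dots,x^n(M_n)$, disjoint decoding sets $\cD_1,\dots,\cD_{M_n}\subseteq\mathcal Y^n$, and a test $\psi_n(\cdot,w):\mathcal Z^n\to\Theta$ for each message $w$. The decoder does not know $\theta$. As in \cite{WJ}, errors are measured for the worst message:
\[
p_{\mathrm e,n}=\max_{\theta,w}W_\theta^n\big(\cD_w^c\,\big|\,x^n(w)\big),\qquad
\varepsilon_{\theta,n}=\max_wP_\theta^n\big(\psi_n(\cdot,w)\ne\theta\,\big|\,x^n(w)\big).
\]

\subsection{Rate-Exponent region}
\begin{definition}\label{def:ach}
A tuple $(R,\bE)$ of non-negative reals, with $\bE=(E_\theta)_{\theta\in\Theta}$, is achievable if for each $\epsilon>0$ and all large $n$ some $(n,M_n)$-code has
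\[
p_{\mathrm e,n}\le\epsilon,\qquad \log M_n\ge n(R-\epsilon),\qquad \varepsilon_{\theta,n}\le e^{-n(E_\theta-\epsilon)}\quad\text{for all }\theta .
\]
The achievable tuples form a closed set, denoted by $\cR$.
\end{definition}

We will use a \emph{padding} argument twice. Suppose that codes of average cost at most $B+o(1)$ achieve $(R,\bE)$, and let $\lambda\in(0,1)$. Extend the code of length $\lfloor(1-\lambda)n\rfloor$ to length $n$ by appending copies of $x_0$. The new codes achieve $(1-\lambda)(R,\bE)$, and for large $n$ their cost is at most $B-\lambda(B-b(x_0))/2$. All our regions are closed. Hence we may overspend by $o(1)$ in the achievability proof, and we may assume a cost of at most some $B'<B$ in the converse.

\section{Main Result}
Throughout, $j=(\theta,\theta')$ denotes a pair with $\theta<\theta'$. Let $p$ and $p'$ be densities of $P_\theta(\cdot|x)$ and $P_{\theta'}(\cdot|x)$ with respect to a common measure. For $0<s<1$ and $t\in\mathbb R$, put
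\[
\mu_x^j(s)=\log\int p^{1-s}p'^{\,s}\in[-\infty,0],\qquad
g_x^j(t)=-\log\int\min\{p,e^{-t}p'\}.
\]
We call $g_x^j$ the \emph{profile} of $x$. It records the least weighted sum of the two error probabilities after one channel use. For $P_X\in\mathcal P(\cX)$, let
\[
\mu_{P_X}^j(s)=\E_{P_X}\big[\mu_X^j(s)\big],\qquad
\Lambda_{P_X}^j(t)=\sup_{0<s<1}\big\{st-\mu_{P_X}^j(s)\big\}.
\]

Let $\Gamma$ be the set of functions $\gamma:\mathbb R\to[0,\infty]$ such that
\begin{equation}\label{eq:Gamma}
t^+\le\gamma(t)\le\gamma(u)+(t-u)^+\qquad\text{for all }t,u .
\end{equation}
It contains $\Lambda^j_{P_X}$ and every rescaled profile $t\mapsto g_x^j(nt)/n$. Its members are $1$-Lipschitz or identically infinite. By the Arzel\`a--Ascoli theorem, applied to the functions $e^{-\gamma}$, the set $\Gamma$ is compact and metrizable under pointwise convergence. It is closed under the infimal convolution
\[
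(\gamma_1\ic\gamma_2)(t)=\inf_u\{\gamma_1(u)+\gamma_2(t-u)\},
\]
for which $t\mapsto t^+$ is the identity element.

\begin{definition}\label{def:burst}
Let $\cN\subseteq\mathbb N$ be infinite. A \emph{burst along $\cN$} consists of a cost $\beta\in[0,\infty)$, rates $r_\theta\in[0,\infty)$ and profiles $\gamma^j\in\Gamma$ for which some distributions $V_n\in\mathcal P(\cX)$ have the following properties as $n\to\infty$ in $\cN$.
\begin{enumerate}
\item For every choice of letters $x_n$ in the support of $V_n$, we have $b(x_n)/n\to\beta$ and $g_{x_n}^j(nt)/n\to\gamma^j(t)$ for all $j$ and $t$.
\item $\Prb[\imath(V_n,W_\theta)<n(r_\theta-\epsilon)]\to0$ for all $\theta$ and all $\epsilon>0$.
\end{enumerate}
\end{definition}

A burst is a single channel use, and $n$ only sets its scale. Let $\cR(\cN)$ be the closure of the set of non-negative tuples $(R,\bE)$ that satisfy
\begin{align}
\E_{P_X}[b(X)]+\sum_{k=1}^K\beta_k&\le B,\label{eq:cost}\\
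R&\le I(P_X,W_\theta)+\sum_{k=1}^Kr_{k,\theta}&&\text{for all }\theta,\label{eq:rate}\\
E_\theta&\le\big(\Lambda_{P_X}^j\ic\gamma_1^j\ic\cdots\ic\gamma_K^j\big)(E_\theta-E_{\theta'})&&\text{for all }j=(\theta,\theta'),\label{eq:exp}
\end{align}
for some $P_X\in\mathcal P(\cX)$, some $K\ge0$, and some bursts $(\beta_k,(r_{k,\theta}),(\gamma_k^j))$, $1\le k\le K$, along a common infinite subset of $\cN$. Let $\cR_0$ be the region obtained in the same way with $K=0$.

\begin{theorem}\label{thm:main}
For any finite $\Theta$, any memoryless channels $W_\theta$ and $P_\theta$, any cost function $b\ge0$ and any $B>\inf_xb(x)$,
\[
\cR=\bigcap_{\cN}\cR(\cN),
\]
where $\cN$ ranges over the infinite subsets of $\mathbb N$. In particular, $\cR_0\subseteq\cR$.
\end{theorem}

Section \ref{sec:disc} prepares the bounds on discrimination errors, and Section \ref{sec:proof} proves the theorem.

\subsection{Insights and examples}
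The region $\cR_0$ is the finite-alphabet formula in Legendre form. Indeed, in the setting of \cite{WJ}, condition \eqref{eq:exp} with $K=0$ says that $-\mu_{P_X}(s)-(1-s)E_0-sE_1\ge0$ for some $s\in[0,1]$. For positive exponents the maximizing $s$ is then interior and has $\mu'_{P_X}(s)=E_0-E_1$. Equivalence with \eqref{eq:WJ} follows because the two divergences there equal $s\mu'_{P_X}-\mu_{P_X}$ and $(s-1)\mu'_{P_X}-\mu_{P_X}$. For equal exponents, $\Lambda^j_{P_X}(0)$ is the Chernoff quantity of \cite{Chang}. Note also that, by \eqref{eq:Gamma}, condition \eqref{eq:exp} holds automatically if $E_\theta=0$ or $E_{\theta'}=0$.

The function $\Lambda^j_{P_X}$ is always convex, whereas the profile of a burst need not be. This is the source of the gain in the examples below. Both have $\Theta=\{0,1\}$, and we drop the index $j$.

\begin{example}[One-bit sensor]\label{ex:onebit}
Let $\cX=\mathbb R$, $b(x)=x^2$ and $a>0$. With standard normal noises $N$ and $N'$, let
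\[
Y=X+N,\qquad Z=\operatorname{sign}\big((2\theta-1)aX+N'\big).
\]
The letter $x$ shows $\theta$ to the sensor through a binary symmetric channel with crossover probability $q=\Phi(-a|x|)$, where $\Phi$ is the standard normal distribution function. P\'olya's inequality \cite{Polya} states that $(2\Phi(u)-1)^2\le1-e^{-2u^2/\pi}$. It gives
\begin{equation}\label{eq:polya}
-\mu_x(1/2)=-\tfrac12\log\big(4q(1-q)\big)\le a^2x^2/\pi .
\end{equation}
Since $\mu_x$ is convex and symmetric about $1/2$, every $(R,E,E)\in\cR_0$ has $E\le a^2B/\pi$.

On the other hand, $e^{-g_x(t)}=\min\{1-q,e^{-t}q\}+\min\{q,e^{-t}(1-q)\}$, and $-\log q\sim a^2x^2/2$ as $|x|\to\infty$. So the letters $x_n=\sqrt{\beta n}$ form a burst of cost $\beta$ with the non-convex profile
\begin{equation}\label{eq:shape}
\min\big\{(t+v)^+,\ v+(t-v)^+\big\},\qquad v=a^2\beta/2 .
\end{equation}
Taking $\beta=B$ gives $E=a^2B/2$ at rate zero. This much can also be seen directly by sending one pulse. Example \ref{ex:exact} proves optimality and treats positive rates.
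\end{example}

\begin{example}[Doubling and sparse costs]\label{ex:double}
Let $\cX=[0,\infty)$ and $b(x)=x$, and let $\mathcal Y$ be a single point. The sensor sees $\theta$ flipped with probability $q\le1/2$, where $2\sqrt{q(1-q)}=e^{-x}$. Then $\Lambda_{P_X}(0)=\E[X]$, so the best common exponent in $\cR_0$ is $B$. Since $g_x(0)=-\log 2q=2x+O(1)$, the burst $x_n=Bn$ shows that $(0,2B,2B)\in\cR$.

Now keep only the letters $0$ and $m!$, $m\ge1$. The same burst exists along the lengths $\lceil m!/B\rceil$. Along the lengths $\lceil m!\sqrt m\rceil$, any letter of cost $O(n)$ has cost $o(n)$, so every burst has profile $t^+$. Hence $\cR=\cR_0$ for the smaller alphabet, and the intersection in Theorem \ref{thm:main} cannot be omitted.
\end{example}

\section{Channel Discrimination}\label{sec:disc}
For an input sequence $\bu$, define $\mu^j_{\bu}$ and $g^j_{\bu}$ from the product output measures. Neither depends on the order of the letters, and $\mu^j_{\bu}$ is the sum of $\mu^j_x$ over the letters of $\bu$. Since a minimum is at most a weighted geometric mean,
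\begin{equation}\label{eq:chernoff}
g^j_{\bu}(t)\ge st-\mu^j_{\bu}(s),\qquad 0<s<1 .
\end{equation}
The first lemma is a standard consequence of Bayes testing. It shows that profiles determine the achievable errors up to constant factors.

\begin{lemma}\label{lem:test}
Fix an input sequence $\bu$ and real numbers $(e_\theta)_{\theta\in\Theta}$.
\begin{enumerate}
\item[(a)] If a test has error probability at most $\exp(-e_\theta)$ under each $\theta$, then $g^j_{\bu}(e_\theta-e_{\theta'})\ge e_\theta-\log2$ for all $j=(\theta,\theta')$.
\item[(b)] If $g^j_{\bu}(e_\theta-e_{\theta'})\ge e_\theta-\zeta$ for all $j=(\theta,\theta')$, then some test has error probability at most $|\Theta|\exp(\zeta-e_\theta)$ under each $\theta$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $f_\theta$ be $\exp(e_\theta)$ times the output density under $\theta$. Then
\[
\int\min\{f_\theta,f_{\theta'}\}=\exp\{e_\theta-g^j_{\bu}(e_\theta-e_{\theta'})\}.
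\]
For (a), bound the minimum by $f_{\theta'}$ where the test decides $\theta$, and by $f_\theta$ elsewhere. The integral is then at most $2$. For (b), decide for a maximizer of $f_\theta$. Where the decision is $\theta'\neq\theta$, we have $f_\theta=\min\{f_\theta,f_{\theta'}\}$, so the integral of $f_\theta$ over that set is at most $e^\zeta$. Now sum over $\theta'$.
\end{proof}

For the rest of this section, we fix a pair $j$ and omit it. The next lemma describes the profile of a concatenation $\bu\bv$.

\begin{lemma}\label{lem:prod}
(a) For all input sequences, $g_{\bu\bv}\le g_{\bu}\ic g_{\bv}$.

(b) Let $\gamma_1,\gamma_2\in\Gamma$. Suppose that, along an infinite set of $n$ and for all $t$,
\[
\liminf g_{\bu_n}(nt)/n\ge\gamma_1(t),\qquad \liminf g_{\bv_n}(nt)/n\ge\gamma_2(t).
\]
Then $\liminf g_{\bu_n\bv_n}(nt)/n\ge(\gamma_1\ic\gamma_2)(t)$ along the same set, for all $t$.
\end{lemma}
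\begin{proof}
Let $p,p'$ be the output densities for the first sequence, and $\tilde p,\tilde p'$ those for the second. Part (a) follows by integrating
\[
\min\{p\tilde p,e^{-t}p'\tilde p'\}\ge\min\{p,e^{-u}p'\}\,\min\{\tilde p,e^{-(t-u)}\tilde p'\}.
\]

For (b), fix $t$, a finite $c\le(\gamma_1\ic\gamma_2)(t)$ and $\tau>0$. Put $u_k=t-c+k\tau$ and choose $m\ge0$ with $u_m\ge c$. We split the integral of $\min\{p\tilde p,e^{-nt}p'\tilde p'\}$ according to the value of $\ell=\log(p'/p)\in[-\infty,\infty]$.

On $\{\ell<nu_0\}$, the second term of the minimum integrates to at most $e^{-nt+nu_0}=e^{-nc}$. On $\{\ell\ge nu_m\}$, the first term integrates to at most $e^{-nc}$. On $\{nu_k\le\ell<nu_{k+1}\}$, we have $p=\min\{p,e^{-nu_k}p'\}$ and $p'\le e^{nu_{k+1}}p$. This part therefore contributes at most
\[
\exp\big\{-g_{\bu_n}(nu_k)-g_{\bv_n}(n(t-u_{k+1}))\big\}.
\]
Its exponential decay rate is at least $\gamma_1(u_k)+\gamma_2(t-u_k-\tau)\ge c-\tau$. The number of parts does not depend on $n$, so the lower limit in (b) is at least $c-\tau$. Since $c$ and $\tau$ were arbitrary, the claim follows.
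\end{proof}

The last lemma reverses \eqref{eq:chernoff}. It uses the tilting method of \cite{SGB}, together with a variance bound that needs no assumption on the likelihood ratio. Let $d_x=-\mu_x(1/2)$ be the Bhattacharyya distance, and define $d_{\bu}$ likewise.

\begin{lemma}\label{lem:bulk}
Let $0<\delta<1/2$ and $\Delta=[\delta,1-\delta]$. If $d_x<\infty$, then
\begin{equation}\label{eq:mom}
0\le-\mu_x(s)\le2d_x\quad(0<s<1),\qquad \mu_x''(s)\le\frac{4(1+d_x)^2}{\delta^2}\quad(s\in\Delta).
\end{equation}
If $d_{\bu}<\infty$, then for every $t$,
\begin{equation}\label{eq:bulk}
g_{\bu}(t)\le\max_{s\in\Delta}\{st-\mu_{\bu}(s)\}+\delta\big(|t|+2d_{\bu}\big)+\max_{s\in\Delta}\sqrt{\mu_{\bu}''(s)} .
\end{equation}
\end{lemma}
\begin{proof}
We drop the subscripts. The function $-\mu$ is concave and non-negative on $(0,1)$, so
\begin{equation}\label{eq:conc}
-\mu(s)\le2\max\{s,1-s\}\,d .
\end{equation}
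This gives the first bound in \eqref{eq:mom}.

Let $\E_s$ denote expectation under the density $e^{-\mu(s)}p^{1-s}p'^{\,s}$. Under this law, $\ell=\log(p'/p)$ is finite, with mean $\mu'(s)$ and variance $\mu''(s)$. For $s\in\Delta$, H\"older's inequality gives $\E_se^{\pm\delta\ell}\le e^{-\mu(s)}\le e^{2d}$. Hence $\E_se^{\delta|\ell|}\le2e^{2d}$. The function $(1+\log y)^2$ is concave for $y\ge1$, so
\[
\delta^2\mu''(s)\le\E_s(1+\delta|\ell|)^2\le(1+\log2+2d)^2\le4(1+d)^2 .
\]

For \eqref{eq:bulk}, let $\rho(u)=\max\{su,(s-1)u\}$, which is $1$-Lipschitz. A change of measure gives $e^{-g(t)}=e^{\mu(s)-st}\,\E_se^{-\rho(\ell-t)}$. By Jensen's inequality,
\[
g(t)\le st-\mu(s)+\E_s\rho(\ell-t)\le st-\mu(s)+\rho(\mu'(s)-t)+\sqrt{\mu''(s)} .
\]
Choose $s$ to maximize $st-\mu(s)$ on $\Delta$. If $s$ is interior, then $\mu'(s)=t$ and the term with $\rho$ vanishes. If $s=\delta$, then $\mu'(\delta)\ge t$ and this term equals $\delta(\mu'(\delta)-t)$. Convexity, $\mu\le0$ and \eqref{eq:conc} give $\mu'(\delta)\le-\mu(\delta)/(1-\delta)\le2d$. If $s=1-\delta$, the term equals $\delta(t-\mu'(1-\delta))$, and $\mu'(1-\delta)\ge-2d$ in the same way. In every case the term is at most $\delta(|t|+2d)$.
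\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}
\subsection{Achievability}
First suppose that $(R,\bE)$ satisfies \eqref{eq:cost}--\eqref{eq:exp}, with bursts along an infinite set $\cN'$ that are realized by distributions $V_{k,n}$. We construct codes for the large $n\in\cN'$.

Codewords are drawn from $P_X^{n-K}\times V_{1,n}\times\dots\times V_{K,n}$. Let $\imath_\theta(x^n;y^n)$ be the sum of the letterwise information densities for $W_\theta$. The weak law of large numbers, Definition \ref{def:burst} and \eqref{eq:rate} give, under $\theta$ and for each $\tau>0$,
\begin{equation}\label{eq:wlln}
\Prb[\imath_\theta(X^n;Y^n)\le n(R-\tau)]\to0 .
\end{equation}
Call a codeword typical if the type of its first $n-K$ letters is within $n^{-1/4}$ of $P_X$ in every coordinate. By Chebyshev's inequality, a random codeword is typical with probability tending to one.

If $R=0$, take a single typical codeword. Otherwise, let $0<\tau<R/2$ and $M_n=\lceil e^{n(R-2\tau)}\rceil$, and draw $2M_n$ codewords independently. The decoder looks for a unique $w$ with
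\[
\max_\theta\imath_\theta(x^n(w);y^n)>n(R-\tau).
\]
For every $y^n$ and $\theta$, the mean of $e^{\imath_\theta(X^n;y^n)}$ over a random codeword is $1$. So a codeword that was not sent passes the threshold with probability at most $|\Theta|e^{-n(R-\tau)}$. By \eqref{eq:wlln} and the union bound, the expected decoding error tends to zero under every $\theta$.

Give each message a score: the sum over $\theta$ of its decoding errors, plus $1$ if its codeword is not typical. The expected score tends to zero. Choose a codebook whose average score is at most this expectation, and keep the better half. For large $n$, all $M_n$ remaining codewords are typical, and $p_{\mathrm e,n}\to0$. By \eqref{eq:cost}, their average cost is at most $B+o(1)$.

Pick any remaining codeword for each $n$, and let $\bu_n$ be its first $n-K$ letters. Typicality and \eqref{eq:chernoff} give $\liminf g^j_{\bu_n}(nt)/n\ge\Lambda^j_{P_X}(t)$ for all $t$. Applying Lemma \ref{lem:prod}(b) $K$ times and then \eqref{eq:exp}, we get
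\[
g^j_{x^n}\big(n(E_\theta-E_{\theta'})\big)\ge nE_\theta-o(n).
\]
The codewords were picked arbitrarily, so this holds uniformly over the codebook. Lemma \ref{lem:test}(b) now gives tests with $\varepsilon_{\theta,n}\le e^{-nE_\theta+o(n)}$.

Finally, let $(R,\bE)$ lie in every $\cR(\cN)$, and fix $\epsilon>0$. Let $\cN$ be the set of lengths at which no code of cost at most $B+\epsilon$ meets the inequalities of Definition \ref{def:ach}. If $\cN$ were infinite, some tuple within $\epsilon/2$ of $(R,\bE)$ would satisfy \eqref{eq:cost}--\eqref{eq:exp} along an infinite $\cN'\subseteq\cN$. The construction above, with $\tau$ small, would then give such codes for all large $n\in\cN'$, a contradiction. So $\cN$ is finite for each $\epsilon$, and padding gives $(R,\bE)\in\cR$.

\subsection{Converse}\label{sec:conv}
By padding, it suffices to consider codes of cost at most $B'<B$ with
\[
p_{\mathrm e,n}\to0,\qquad \log M_n\ge n(R-\epsilon_n),\qquad \varepsilon_{\theta,n}\le e^{-n(E_\theta-\epsilon_n)},\qquad\epsilon_n\to0 .
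\]
After deleting codewords, we may also assume $\log M_n\le n(R+1)$. Fix an infinite set $\cN$. We show that $(R,\bE)\in\cR(\cN)$.

Call a pair $j$ \emph{tame} if $\sup_xd^j_x/(1+b(x))<\infty$, and let $\kappa$ bound this supremum for all tame pairs. Fix $\delta\in(0,1/2)$, and put $\Delta=[\delta,1-\delta]$ and $K=\lceil\delta^{-4}\rceil$. Below, $c$ denotes constants that depend on neither $n$ nor $\delta$.

\medskip\noindent\emph{Step 1: Isolating the costly letters.}
In each codeword, mark $K$ positions that hold the costliest letters. Some set of marked positions is shared by a subcode $\cC_n'$ of size $M_n'\ge M_n/n^K$. We call its marked positions blocks $1,\dots,K$, and we call the other $n-K$ positions block $0$. Every letter in block $0$ costs at most $nB/K$.

\medskip\noindent\emph{Step 2: Splitting the rate among the blocks.}
Choose $\eta_n\to0$ with $\eta_n\ge1/n$ and $\eta_n^{K+1}\ge2p_{\mathrm e,n}$. Let $F_{k,\theta,w}$ be the law of the receiver's output on block $k$, given $\theta$ and $w$. Let $G_{k,\theta}$ be its average over $w\in\cC_n'$. Put
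\[
L_{k,\theta,w}=\log\frac{dF_{k,\theta,w}}{dG_{k,\theta}},\qquad
\xi_{k,\theta}(w)=\min\big\{u:F_{k,\theta,w}[L_{k,\theta,w}\le u]\ge\eta_n\big\}.
\]
By \eqref{eq:tail} and the bound $L_{k,\theta,w}\le\log M_n'$, these quantiles lie in $[-\log n,\,n(R+1)]$.

Let $G_\theta=G_{0,\theta}\times\dots\times G_{K,\theta}$. The decoding sets are disjoint, so at least half of the messages in $\cC'_n$ have $G_\theta(\cD_w)\le2|\Theta|/M_n'$ for all $\theta$. Call these messages good. Given $\theta$ and $w$, the blocks are independent. So for good $w$, a change of measure gives
\[
\tfrac12\eta_n^{K+1}\le\Prb\big[Y^n\in\cD_w\text{ and }L_{k,\theta,w}\le\xi_{k,\theta}(w)\text{ for all }k\big]
\le\frac{2|\Theta|}{M_n'}\exp\Big\{\sum_{k=0}^K\xi_{k,\theta}(w)\Big\}.
\]
Hence, uniformly over good $w$ and all $\theta$,
\begin{equation}\label{eq:split}
\sum_{k=0}^K\xi_{k,\theta}(w)\ge nR-o(n).
\end{equation}

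\medskip\noindent\emph{Step 3: A substitute for types.}
The \emph{signature} of a good message consists of:
\begin{itemize}
\item the cost of block $k$ divided by $n$, and the numbers $\xi_{k,\theta}(w)/n$, for $0\le k\le K$;
\item the functions $g^j_x(n\,\cdot)/n\in\Gamma$, where $x$ is the letter in block $k$, for $1\le k\le K$;
\item for tame $j$, the restriction of $\mu^j_{\bu}/n$ to $\Delta$, where $\bu$ is block $0$.
\end{itemize}
By \eqref{eq:mom}, the functions in the last item are convex on $(0,1)$ with values in $[-2\kappa(1+B),0]$. They are therefore uniformly Lipschitz on $\Delta$, and they lie in a compact set for the uniform norm. So all signatures belong to one compact metric space that does not depend on $n$.

For each $n$, partition this space into at most $n$ cells, so that the largest diameter tends to zero. Let $\cC_n''$ consist of the good messages in the most populated cell. Then $|\cC_n''|\ge M_n'/(2n)$. Along some infinite $\cN'\subseteq\cN$, the signatures in $\cC_n''$ converge uniformly to a single point. Denote its coordinates, in the order above, by $\beta_k$, $r_{k,\theta}$, $\gamma^j_k$ and $\bar\mu^j$. From \eqref{eq:split} and the bounds on the quantiles and costs,
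\begin{equation}\label{eq:lim}
0\le r_{k,\theta}\le R+1,\qquad\sum_{k=0}^Kr_{k,\theta}\ge R,\qquad\sum_{k=0}^K\beta_k\le B'.
\end{equation}
All further limits are taken along $\cN'$.

\medskip\noindent\emph{Step 4: Extracting bursts and an input distribution.}
Let the message be uniform on $\cC_n''$. The output law on block $k$ is then at most $2nG_{k,\theta}$. So the information density of block $k$ is almost surely at least $L_{k,\theta,w}-\log2n$. Moreover, $L_{k,\theta,w}<\xi_{k,\theta}(w)$ has probability at most $\eta_n$. Hence this information density is at least $nr_{k,\theta}-o(n)$ with probability at least $1-\eta_n$.

For $k\ge1$, take $V_{k,n}$ to be the law of the letter in block $k$. We have just verified the second property in Definition \ref{def:burst}, and Step 3 gives the first. So $(\beta_k,(r_{k,\theta}),(\gamma^j_k))$ is a burst along $\cN'$.

For $k=0$, let $\bar P_n$ be the empirical distribution of all letters in block $0$ of all codewords in $\cC_n''$. By \eqref{eq:Ilow} and \eqref{eq:single},
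\begin{equation}\label{eq:bulkrate}
\liminf I(\bar P_n,W_\theta)\ge r_{0,\theta}.
\end{equation}
By linearity, $\E_{\bar P_n}[b(X)]\to\beta_0$, and $\mu^j_{\bar P_n}\to\bar\mu^j$ uniformly on $\Delta$ for tame $j$. Fix $\bar P=\bar P_n$ for an $n$ at which these three relations hold to within $\delta$.

\medskip\noindent\emph{Step 5: Tame pairs.}
Let $j=(\theta,\theta')$ be tame, let $t=E_\theta-E_{\theta'}$, and let $t_0+\dots+t_K=t$. Take a codeword from $\cC_n''$, with block $0$ equal to $\bu$ and marked letters $x_{(1)},\dots,x_{(K)}$. Lemmas \ref{lem:test}(a) and \ref{lem:prod}(a) give
\begin{equation}\label{eq:dec}
n(E_\theta-\epsilon_n)-\log2\le g^j_{\bu}(nt_0)+\sum_{k=1}^Kg^j_{x_{(k)}}(nt_k).
\end{equation}
For $s\in\Delta$, the bound \eqref{eq:mom} and Step 1 give
\begin{equation}\label{eq:var}
(\mu^j_{\bu})''(s)\le\frac{4(1+\kappa)^2}{\delta^2}\sum_{i\in\text{block }0}(1+b(x_i))^2
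\le\frac{4(1+\kappa)^2}{\delta^2}\,n(1+B)\Big(1+\frac{nB}K\Big).
\end{equation}
For large $n$ this is at most $c\delta^2n^2$. Also $d^j_{\bu}\le\kappa(1+B)n$. Insert \eqref{eq:bulk} into \eqref{eq:dec}, divide by $n$, and pass to the limit. Since $\max_{s\in\Delta}\{st_0-\bar\mu^j(s)\}\le\Lambda^j_{\bar P}(t_0)+\delta$, we obtain
\[
\Lambda^j_{\bar P}(t_0)+\sum_{k=1}^K\gamma^j_k(t_k)\ge E_\theta-\delta|t_0|-c\delta .
\]
By \eqref{eq:Gamma}, the left side is also at least $t_0^++(t-t_0)^+$. This exceeds $E_\theta$ unless $-E_{\theta'}\le t_0\le E_\theta$. We may thus absorb $\delta|t_0|$ into $c\delta$, and get
\begin{equation}\label{eq:tame}
\big(\Lambda^j_{\bar P}\ic\gamma^j_1\ic\cdots\ic\gamma^j_K\big)(E_\theta-E_{\theta'})\ge E_\theta-c\delta .
\end{equation}

\medskip\noindent\emph{Step 6: The other pairs.}
If $j$ is not tame, then for each $A$ some letter $x$ has $d^j_x\ge A(1+b(x))$. Put mass $1/(1+b(x))$ on $x$ and the rest on $x_0$. This distribution has mean cost at most $B+1$ and has $-\mu^j(1/2)\ge A$. Let $E_{\max}=\max_\theta E_\theta$. Averaging over the pairs that are not tame, with $A$ large, gives a distribution $P^*$ with mean cost at most $B+1$ and with $-\mu^j_{P^*}(1/2)\ge E_{\max}/\delta$ for each such pair. If all pairs are tame, let $P^*$ be the point mass at $x_0$.

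Set $P_X=(1-\delta)\bar P+\delta P^*$. For a pair that is not tame, and $t_0+\dots+t_K=t=E_\theta-E_{\theta'}$,
\[
\Lambda^j_{P_X}(t_0)+\sum_{k=1}^K\gamma^j_k(t_k)\ge\frac{t_0}2+E_{\max}+\frac{t-t_0}2\ge E_\theta .
\]
For a tame pair, \eqref{eq:mom} gives $-\mu^j_{P_X}\ge-(1-\delta)\mu^j_{\bar P}\ge-\mu^j_{\bar P}-c\delta$. So \eqref{eq:tame} holds for all pairs with $P_X$ in place of $\bar P$. Concavity gives $I(P_X,W_\theta)\ge(1-\delta)I(\bar P,W_\theta)\ge r_{0,\theta}-c\delta$. Finally, $\E_{P_X}[b(X)]\le\beta_0+c\delta$, so \eqref{eq:lim} implies \eqref{eq:cost} when $\delta$ is small.

It follows that the tuple with coordinates $(R-c\delta)^+$ and $(E_\theta-c\delta)^+$ satisfies \eqref{eq:cost}--\eqref{eq:exp}. Indeed, for each pair, either the difference of the exponents is unchanged, or one exponent is zero and \eqref{eq:exp} is automatic. Letting $\delta\to0$ gives $(R,\bE)\in\cR(\cN)$. \qed

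\section{Special Cases and a Strong Converse}\label{sec:special}
\subsection{Channels that need no bursts}
Letters were marked only in order to control the variance in \eqref{eq:var}. If that variance is small anyway, the finite-alphabet formula survives.

\begin{theorem}\label{thm:none}
Suppose that, for every tame pair $j$ and every $\delta\in(0,1/2)$,
\[
\max_{\delta\le s\le1-\delta}(\mu^j_x)''(s)=o\big(b(x)^2\big)\qquad\text{as }b(x)\to\infty .
\]
Then $\cR=\cR_0$. In particular, $\cR=\cR_0$ for all channels when $b$ is bounded.
\end{theorem}
\begin{proof}
Fix $\delta$ and a tame $j$. By the hypothesis and \eqref{eq:mom}, for each $\tau>0$ there is a finite $A$ with $(\mu^j_x)''\le A+\tau b(x)^2$ on $\Delta$, for all $x$. Every codeword thus has $(\mu^j_{x^n})''\le nA+\tau n^2B^2$. Since $\tau$ is arbitrary, this variance is $o(n^2)$ uniformly. Run the converse with $K=0$, using this bound in place of \eqref{eq:var}. It gives $\cR\subseteq\cR_0$.
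\end{proof}

For example, let $Z=H_\theta x+N$ with matrices $H_\theta$, standard normal noise and $b(x)=\|x\|^2$. Then $(\mu^j_x)''=\|(H_\theta-H_{\theta'})x\|^2=O(b(x))$. This is why bursts play no role for unquantized Gaussian sensing, as in \cite{JW,Joudeh}.

\subsection{The largest gain from bursts}
\begin{theorem}\label{thm:two}
For all channels, $(R,\bE)\in\cR$ implies $(R,\bE/2)\in\cR_0$. The constant $1/2$ cannot be increased.
\end{theorem}
\begin{proof}
Take codes that achieve $(R,\bE)$, and let $\bar P_n$ be the empirical distribution of all letters in the $n$th codebook. It meets the cost constraint. Fano's inequality and \eqref{eq:single} give $I(\bar P_n,W_\theta)\ge R-o(1)$.

For a pair with positive exponents, let $s=E_\theta/(E_\theta+E_{\theta'})$, so that $(1-s)E_\theta=sE_{\theta'}$. Apply H\"older's inequality separately on the set where the sensor decides $\theta$ and on its complement. For every codeword,
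\[
\exp\mu^j_{x^n}(s)\le\varepsilon_{\theta,n}^{1-s}+\varepsilon_{\theta',n}^{s}\le\exp\{-nsE_{\theta'}+o(n)\}.
\]
Averaging over the codebook gives $-\mu^j_{\bar P_n}(s)\ge sE_{\theta'}-o(1)$. Therefore
\[
\Lambda^j_{\bar P_n}\Big(\frac{E_\theta-E_{\theta'}}2\Big)\ge\frac{s(E_\theta+E_{\theta'})}2-o(1)=\frac{E_\theta}2-o(1).
\]
Lowering all coordinates by $o(1)$, as at the end of Step 6, shows that $(R,\bE/2)\in\cR_0$. Example \ref{ex:double} attains the factor.
\end{proof}

\subsection{Channels that need one burst}
If all costly letters look alike after rescaling, the subsequences disappear and the region has a single-letter form.

\begin{theorem}\label{thm:one}
Assume the following.
\begin{enumerate}
\item For each $\theta$, $\sup\{I(V,W_\theta):\E_V[b(X)]\le u\}=o(u)$ as $u\to\infty$.
\item The function $b$ takes all sufficiently large real values.
\item For each $j$, $\sup_xg^j_x(0)/(1+b(x))<\infty$, and $g^j_x(b(x)t)/b(x)\to\phi^j(t)$ for all $t$ as $b(x)\to\infty$.
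\end{enumerate}
Put $\phi^j_\beta(t)=\beta\phi^j(t/\beta)$ for $\beta>0$, and $\phi^j_0(t)=t^+$. Then $\cR$ is the closure of the set of non-negative tuples with
\[
R\le\min_\theta I(P_X,W_\theta),\qquad E_\theta\le\big(\Lambda^j_{P_X}\ic\phi^j_\beta\big)(E_\theta-E_{\theta'})\quad\text{for all }j=(\theta,\theta'),
\]
for some $P_X\in\mathcal P(\cX)$ and $\beta\ge0$ with $\E_{P_X}[b(X)]+\beta\le B$.
\end{theorem}
\begin{proof}
Consider a burst of cost $\beta$ along any $\cN$. By \eqref{eq:Ilow}, $I(V_n,W_\theta)\ge nr_\theta-o(n)$, so the first assumption forces $r_\theta=0$. The third assumption and \eqref{eq:Gamma} show that its profiles are $\phi^j_\beta$; for $\beta=0$, this uses the bound on $g^j_x(0)$. Conversely, by the second assumption, point masses realize this burst along $\mathbb N$ for every $\beta\ge0$. Hence $\cR(\cN)$ does not depend on $\cN$.

Splitting $t$ in the proportion $\beta_1:\beta_2$ shows that $\phi^j_{\beta_1}\ic\phi^j_{\beta_2}\le\phi^j_{\beta_1+\beta_2}$. So any finite list of bursts can be replaced by one burst with the same total cost.
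\end{proof}

\begin{example}\label{ex:exact}
Theorem \ref{thm:one} applies to Example \ref{ex:onebit}, with $\phi_\beta$ given by \eqref{eq:shape}. We use the standard fact that the supremum of $I(P_X,W)$ over finitely supported inputs of power at most $S$ is $\frac12\log(1+S)$ \cite[Ch.~7]{Gallager}. For $0\le R<\frac12\log(1+B)$, let $S_R=e^{2R}-1$, and let $E^*(R)$ be the largest $E$ with $(R,E,E)\in\cR$. We claim that, for all $a,B>0$,
\begin{equation}\label{eq:exact}
E^*(R)=\frac{a^2}2\big(B+1-e^{2R}\big)\qquad\text{whenever}\quad S_R\le\frac{\pi B}{\pi+8}.
\end{equation}
On this whole interval, $E^*(R)\ge4a^2B/(\pi+8)>a^2B/\pi$. So $E^*(R)$ exceeds the common exponent that $\cR_0$ allows at any rate, even rate zero.

To prove the claim, put $v=a^2\beta/2$. The symmetry $\mu_x(s)=\mu_x(1-s)$ gives
\[
(\Lambda_{P_X}\ic\phi_\beta)(0)=\min\{\Lambda_{P_X}(v),\ v+\Lambda_{P_X}(-v)\}=\Lambda_{P_X}(v)\ge v .
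\]
Taking $\beta=B-S_R$ shows that the value in \eqref{eq:exact} is achievable.

For the upper bound, put $y=\frac12\log\frac{1-q}q$. Then
\begin{equation}\label{eq:cosh}
-\mu_x(s)=\log\cosh y-\log\cosh\big((2s-1)y\big)\le4s(1-s)\log\cosh y\le\frac4\pi s(1-s)a^2x^2 .
\end{equation}
The first inequality holds because $\log\cosh\sqrt u$ is concave and vanishes at $u=0$. The second is \eqref{eq:polya}. If $P_X$ has power $S$, then $\beta\le B-S$, and hence $\Lambda_{P_X}(v)\le a^2f(S)$, where
\[
f(S)=\max_{0\le s\le1}\Big\{\frac{s(B-S)}2+\frac{4s(1-s)S}\pi\Big\}
=\begin{cases}\dfrac{B-S}2,&S\le\dfrac{\pi B}{\pi+8},\\[2mm]
\dfrac S\pi+\dfrac{B-S}4+\dfrac{\pi(B-S)^2}{64S},&\text{otherwise.}\end{cases}
\]
The rate constraint requires $S\in[S_R,B]$. The function $f$ is convex, as a maximum of affine functions, and $f(B)=B/\pi$. By \eqref{eq:Gamma}, the exponent constraint implies $\min\{E_0,E_1\}\le(\Lambda_{P_X}\ic\phi_\beta)(0)$. The resulting bound is continuous in $R$, so it passes to the closure:
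\begin{equation}\label{eq:upper}
E^*(R)\le a^2\max\{f(S_R),\,B/\pi\}.
\end{equation}
This proves \eqref{eq:exact}.

For weak echoes, \eqref{eq:upper} is asymptotically tight at every rate below capacity. Given $S\in(S_R,B]$, choose a finitely supported $P_X$ of power $S$ with $I(P_X,W)\ge R$. As $a\to0$, we have $y^2\sim2a^2x^2/\pi$, so the two ends of \eqref{eq:cosh} agree up to $o(a^2)$. With $\beta=B-S$, this gives $\liminf E^*(R)/a^2\ge f(S)$. Hence
\[
\lim_{a\to0}\frac{E^*(R)}{a^2}=\max\{f(S_R),\,B/\pi\}.
\]
The first term is the larger one exactly when $S_R<\big(\frac\pi{8-\pi}\big)^2B\approx0.418B$. In this limit, as the rate crosses the threshold, the best burst energy jumps from about $58\%$ of the budget to zero.
\end{example}

\subsection{Non-vanishing decoding error}
For $\alpha\in(0,1)$, define $\cR^{(\alpha)}$ as in Definition \ref{def:ach}, with $p_{\mathrm e,n}\le\alpha$ in place of $p_{\mathrm e,n}\le\epsilon$.

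\begin{theorem}\label{thm:strong}
Let $h:[0,\infty)\to[0,\infty)$ be non-decreasing, with $h(u)=o(u^2)$ as $u\to\infty$. Suppose that for each $\theta$, some probability measure $Q_\theta$ dominates every $W_\theta(\cdot|x)$ and satisfies
\[
\int\Big[\Big(\log\frac{dW_\theta(\cdot|x)}{dQ_\theta}\Big)^{+}\Big]^2dW_\theta(\cdot|x)\le h(b(x))\qquad\text{for all }x .
\]
Then $\cR^{(\alpha)}=\cR$ for every $\alpha\in(0,1)$, whatever the sensing channels are.
\end{theorem}

The proof is in Appendix \ref{app:strong}. The condition holds for finite $\mathcal Y$, with $Q_\theta$ uniform. It also holds for finite-dimensional linear channels with non-degenerate Gaussian noise and quadratic cost. There, a product of Cauchy laws gives $h(u)=O(\log^2(2+u))$. In particular, \eqref{eq:exact} holds for every fixed maximal decoding error below one.

\section{Concluding Remarks}
For non-adaptive codes over general alphabets, an input distribution does not by itself determine the best sensing performance. A codeword has a bulk of cheap letters, which obeys the classical formula, and a few costly letters, whose whole profiles matter. Theorem \ref{thm:main} shows that these two parts account for the entire region.

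Some questions remain. We do not know whether a bounded number of bursts always suffices for a binary parameter. Theorem \ref{thm:strong} needs a moment condition, and we have not determined $\cR^{(\alpha)}$ without it. Finally, our converse uses the fact that each codeword is fixed in advance, so it does not cover encoders that adapt to the sensor's observations.

\appendix
\section{Proof of Theorem \ref{thm:strong}}\label{app:strong}
Only $\cR^{(\alpha)}\subseteq\cR$ needs proof. We repeat Section \ref{sec:conv} without Step 2. Every message in $\cC_n'$ is declared good, and the quantiles are dropped from the signature. We still have $\log|\cC_n''|\ge nR-o(n)$. By \eqref{eq:tail}, the marked blocks yield bursts with $r_{k,\theta}=0$. Steps 5 and 6 do not use the decoding error. So it suffices to prove \eqref{eq:bulkrate} with $r_{0,\theta}=R$.

Fix $\theta$ and $\tau\in(0,1)$. Let $G=G_1\times\dots\times G_n$, where $G_i=Q_\theta$ at marked positions and $G_i=(1-\tau)\bar P_nW_\theta+\tau Q_\theta$ elsewhere. For a codeword in $\cC''_n$, let $L_i=\log\frac{dW_\theta(\cdot|x_i)}{dG_i}(Y_i)$. Since $G_i\ge\tau Q_\theta$, the hypothesis and \eqref{eq:tail} give
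\[
\E[L_i^2]\le2h(b(x_i))+2\log^2(1/\tau)+2 .
\]
For each $\zeta>0$ there is a finite $A$ with $h(u)\le A+\zeta u^2$ for all $u$. Also $\sum_ib(x_i)^2\le n^2B^2$. So the variance of $\sum_iL_i$ is $o(n^2)$, uniformly over the codewords.

The marked positions contribute at most $K\sqrt{h(nB)}=o(n)$ to the mean of $\sum_iL_i$. The other positions contribute a sum of relative entropies, which is non-negative. Because $G_i\ge(1-\tau)\bar P_nW_\theta$ there, the average of this sum over $\cC_n''$ is at most $nI_n$, where
\[
I_n=I(\bar P_n,W_\theta)-\log(1-\tau).
\]
By Markov's inequality, the sum is at most $nI_n/(1-\tau)$ for at least a fraction $\tau$ of the messages in $\cC_n''$.

Put $J_n=I_n/(1-\tau)+\tau$. For each of these messages, Chebyshev's inequality gives $\sum_iL_i\le nJ_n$ with probability $1-o(1)$, uniformly. Each is decoded correctly with probability at least $1-\alpha$. A change of measure therefore gives $G(\cD_w)\ge\frac12(1-\alpha)e^{-nJ_n}$ for large $n$. The decoding sets are disjoint, so
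\[
\tfrac12\tau(1-\alpha)\,|\cC_n''|\le e^{nJ_n}.
\]
Hence $R\le\liminf J_n$. The distributions $\bar P_n$ do not depend on $\tau$, and letting $\tau\to0$ gives $\liminf I(\bar P_n,W_\theta)\ge R$. \qed

\end{document}
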